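# An accuracy barrier for nonlinear ADMM and related splitting methods with adaptive parameters

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies how accurately a primal-dual splitting method can solve a nonconvex problem containing a nonlinear composition. Such problems occur in low-rank semidefinite programming [5] and in imaging [14]. We use the framework of Vũ and Papadimitriou [16].

**Problem 1.1** Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, $c\colon\mathcal X\to\mathcal Y$ a differentiable map, and $b\in\mathcal Y$. Let $h\colon\mathcal X\to\mathbb R$ have a Lipschitz gradient, and let $f,g$ be proper, lower semicontinuous and convex. We wish to solve
$$\min_{u\in\mathcal X}\ \varphi(u)=f(u)+h(u)+g(c(u)-b).\tag{1}$$

A pair $(u,v)$ is an *$\epsilon$-saddle point* if
$$\operatorname{dist}\big(c(u)-b,\partial g^*(v)\big)\le\epsilon,\qquad \operatorname{dist}\big(-\nabla h(u)-\nabla c(u)^*v,\partial f(u)\big)\le\epsilon.\tag{2}$$
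For $\epsilon=0$ we call $u$ stationary. The following is a global form of the assumption in [16].

**Assumption 1.2**
1. $g$ is Lipschitz continuous.
2. $\nabla c$ is Lipschitz continuous, and $\|\nabla c(u)^*y\|\ge\zeta\|y\|$ for some $\zeta>0$ and all $u,y$.

For convex problems with linear $c$, splitting methods work with constant steps. The nonlinear ADMM of [16] instead sends its smoothing parameter and primal step to zero, and adapts its dual step to the iterates. The multiplier therefore moves on an ever faster time scale than the primal variable. We ask whether a better adaptive rule, or a better splitting, could avoid this, and how much separation of the time scales a given accuracy requires.

Two fixed instances are used. Let $\mathcal H=L^2([1,2])$, let $(Tu)(t)=tu(t)$, and let $W=T^{1/2}$. Let $\mathcal S$ be the space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$, with the Hilbert–Schmidt norm. Put $q(u)=Wu\otimes Wu$. Then
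$$\|u\|^2\le\|q(u)\|=\|Wu\|^2\le2\|u\|^2,\qquad \nabla q(u)^*y=2WyWu.\tag{3}$$

**Problem 1.3** Take $\mathcal X=\mathcal H$, $\mathcal Y=\mathcal S$, $f=0$, $h(u)=-\frac12\|u\|^2$, $g=\|\cdot\|$, $c=q$ and $b=0$.

Here $\varphi(u)=\|Wu\|^2-\frac12\|u\|^2$ is a strongly convex quadratic. To satisfy Assumption 1.2 with $\zeta=1$, add a variable $Z\in\mathcal S$, set $c(u,Z)=q(u)+Z$, and let $f$ be the indicator of $\{Z=0\}$. This leaves the iterates of the nonlinear ADMM unchanged.

**Problem 1.4** Take $\mathcal X=\mathcal Y=\mathcal H\times\mathcal S$, $c=\mathrm{Id}$, $b=0$, $h(u,Z)=-\frac12\|u\|^2$ and $g(u,Z)=\|Z\|$. Let $f$ be the indicator of the closed convex set $C=\{(u,Z):Z\succeq q(u)\}$.

This instance satisfies Assumption 1.2 as it stands.

**Lemma 1.5** *In Problems 1.3 and 1.4, the origin is the only stationary point. If $\epsilon\le1/4$, the component $u$ of any $\epsilon$-saddle point satisfies $\|u\|^2\le17\epsilon$.*

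All proofs are in Section 5.

## 2 Related Work and Contribution

Bounded penalties are known to suffice under additional structure: a smooth block together with a surjectivity condition [3, 4], polyhedral constraints [18], or subtransversality [10]. Without such structure, the available guarantees use parameters that degenerate with the iteration count or the target accuracy [9, 16, 17].

The closest negative results concern particular methods. Lin, Yang, Chen and Ma [10] show that fixed-penalty ADMM can fail when subtransversality is weakened. Li, Deng, Hu and Cui [9] prove that a family of constant-parameter linearized augmented Lagrangian methods needs an effective penalty of order $1/\epsilon$ to improve on $\epsilon^{-4}$ iterations. Their hard instance may depend on the parameters and on $\epsilon$. Necessary step-size ratios for gradient descent–ascent appear in [8]. Tao [13] constructs nonconvergent variable-smoothing sequences whose cluster points are all stationary.

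Two older ideas underlie our work. First, a minimizer with quadratic growth need not minimize any augmented Lagrangian [1]; see [11] for the duality theory. Second, first-order iterates on quadratic problems are polynomials in the data, which is a classical source of lower bounds; see, e.g., [2]. Impossibility theorems for whole classes of convex splittings were proved by Ryu [12].

**Contribution:** We prove a lower bound that holds along each individual run, on an instance chosen before the method and the accuracy. The parameters may be adaptive, random, vanishing or unbounded, the memory is unlimited, and implicit primal steps are allowed.

Let $\tau_k$ be the largest ratio of dual to primal weight used up to step $k$. On Problem 1.3, a weighted average of $\sqrt{\tau_k}\,\|u_k\|$ stays above a positive constant. This holds from every nonzero starting point with zero initial multiplier. The main hypothesis is that the method moves away from the maximum of a concave parabola, as gradient descent does; a mild growth bound on the weights is also needed (Theorem 4.1). Thus convergence forces $\tau_k$ to be unbounded, and sustained accuracy $\epsilon$ forces $\tau_k\gtrsim1/\epsilon$. The order $\tau_k^{-1/2}$ is attained for slowly varying schedules (Theorem 4.2).

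The bound covers the nonlinear ADMM with bounded nonsummable primal steps and arbitrary smoothing and dual parameters (Theorem 4.3). On Problem 1.4 it extends to $c=\mathrm{Id}$, and hence to the Davis–Yin, Condat–Vũ and classical ADMM iterations (Theorem 4.4). The instances are infinite-dimensional. In finite dimension the main bound holds over a horizon proportional to the dimension.

## 3 Algorithms

Steps 1 and 2 of the nonlinear ADMM [16] are recalled below. We impose no rule on the positive parameters $\beta_k,\gamma_k,\sigma_k$.

**Step 1: Primal step**
$$\begin{cases}w_k=\operatorname{prox}_{\beta_kg}(c(u_k)-b+\beta_k\dot y_k)\\ y_k=\dot y_k+(c(u_k)-b-w_k)/\beta_k\\ u_{k+1}=\operatorname{prox}_{\gamma_kf}\big(u_k-\gamma_k(\nabla h(u_k)+\nabla c(u_k)^*y_k)\big)\end{cases}$$

**Step 2: Dual step**
$$\begin{cases}z_{k+1}=\operatorname{prox}_{\beta_kg}(c(u_{k+1})-b+\beta_k\dot y_k)\\ \dot y_{k+1}=\dot y_k+(c(u_{k+1})-b-z_{k+1})/\sigma_k\end{cases}$$

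In Problem 1.3, the proximal maps of $g$ and $g^*$ multiply their argument by a scalar in $[0,1]$. That of $g^*$ is the projection $P$ onto the unit ball. If the initial multiplier is zero, every multiplier is therefore a linear combination of the residuals $q(u_j)$. This suggests a general definition.

**Definition 3.1** A *splitting trajectory* is a sequence $(u_k,y_k)_{k\ge0}$ in $\mathcal H\times\mathcal S$, together with weights, such that
$$u_k=e_ku_0-\sum_{j\le k}\big(a_{kj}\nabla h(u_j)+a'_{kj}\nabla q(u_j)^*y_j\big),\qquad y_k=\sum_{j\le k}q(u_j)B_{kj}.\tag{4}$$
Here $\nabla h(u)=-u$. The weights $e_k,a_{kj},a'_{kj}$ are real, with $e_0=1$, $a_{00}=a'_{00}=0$ and $a_{kk}\le1/2$. The $B_{kj}$ are bounded operators on $\mathcal H$, measured in the operator norm.

The trajectory has *scales* $(\gamma_k,\tau_k,\omega_k)$ if these numbers are positive, $\inf_k\tau_k>0$, $(\omega_k)$ is nondecreasing, and for $j\le k$,
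$$|e_k|\le\omega_k,\qquad |a_{kj}|,|a'_{kj}|\le\gamma_j\frac{\omega_k}{\omega_j},\qquad \|B_{kj}\|\le\gamma_j\sqrt{\tau_j\tau_k}\,\frac{\omega_k}{\omega_j}.\tag{5}$$

The weights may depend on the run in any way. Terms with $j=k$ in the first sum describe implicit steps. Nonscalar $B_{kj}$ are needed only for Problem 1.4.

Typically $\omega_k=1$. Then $\gamma_j$ bounds the weight ever given to the $j$th gradient. If $\rho_j$ bounds the weight ever given to the $j$th residual, we may take $\tau_k=\max_{j\le k}\rho_j/\gamma_j$. The factor $\omega_k$ allows old information to be amplified.

The *shadow* of a trajectory is the real sequence defined by
$$\xi_k=e_k+\sum_{j\le k}a_{kj}\xi_j.\tag{6}$$
It is the result of applying the same weights to $-\xi^2/2$, starting from $1$. Put $\Gamma_N=\sum_{k<N}\gamma_k$. The *escape condition* with rate $\theta>0$ at time $N$ is
$$\sum_{k<N}\gamma_k|\xi_k|\ge e^{\theta\Gamma_N}.\tag{7}$$

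**Lemma 3.2** *Suppose that $e_k=1$, $a_{kk}\ge0$, and $a_{kj}\ge\gamma'_j$ for $j<k$, where $0\le\gamma'_j\le\gamma_j\le\bar\gamma$. Suppose that $\Gamma_N\to\infty$ and that $\sum_{k<N}\gamma'_k\ge\kappa\Gamma_N$ for some $\kappa>0$ and all large $N$. Then (7) holds for all large $N$, with $\theta=\kappa/(2+2\bar\gamma)$.*

**Example 3.3** Write $d_k=\nabla h(u_k)+\nabla q(u_k)^*y_k$. Take a zero initial multiplier, bounded nonsummable primal steps, and dual updates $y\mapsto P(y+\rho\,q(u))$ with arbitrary varying $\rho>0$. The following methods have $\omega_k=1$ and satisfy Lemma 3.2.

1. Gradient descent–ascent: $u_{k+1}=u_k-\gamma_kd_k$.
2. The exact proximal augmented Lagrangian method: $u_k=u_{k-1}-\gamma_kd_k$, with $\gamma_k\le1/2$.
3. Extragradient, and the nonlinear primal-dual method of [14] with a forward step on $h$. Intermediate points are listed among the $u_k$. In each iteration, one gradient permanently keeps a weight at least equal to the step size.
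4. Smoothed descent–ascent [19]: $u_{k+1}=u_k-\gamma_k(d_k+p(u_k-z_k))$ and $z_{k+1}=z_k+\kappa_k(u_{k+1}-z_k)$, with $z_0=u_0$, $0\le p\gamma_k\le1$ and $0<\kappa\le\kappa_k\le1$. The weight of $d_j$ stays in $[\kappa\gamma_j,\gamma_j]$.

## 4 Convergence Results

**Theorem 4.1** [Accuracy barrier] *Let $u_0\in\mathcal H\setminus\{0\}$, let $\mu$ be the measure of $\{t:u_0(t)\ne0\}$, and let $\theta\in\,]0,1]$. Set*
$$\delta=\frac{\theta}{96}\Big(\frac{\mu}{33}\Big)^{3/\theta}.$$
*Consider a splitting trajectory from $u_0$ with scales $(\gamma_k,\tau_k,\omega_k)$. There is $\Gamma_*$, depending only on $u_0$, $\theta$ and $\inf_k\tau_k$, such that if $\Gamma_N\ge\Gamma_*$, $\omega_{N-1}\le e^{\Gamma_N}$ and (7) holds, then*
$$\sum_{k<N}\gamma_k\sqrt{\tau_k}\,\|u_k\|\ \ge\ \delta\sum_{k<N}\gamma_k.\tag{8}$$

Suppose that $\Gamma_N\to\infty$ and that the hypotheses hold for all large $N$, as in Example 3.3. Then $\limsup_k\sqrt{\tau_k}\|u_k\|\ge\delta$. In particular, $(u_k)$ cannot converge strongly to the solution if $(\tau_k)$ is bounded. If $u_k$ belongs to an $\epsilon_k$-saddle point with $\epsilon_k\le1/4$, Lemma 1.5 gives $\limsup_k\tau_k\epsilon_k\ge\delta^2/17$.

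**Theorem 4.2** [Sharpness] *Let $(\gamma_k)$ be positive, bounded and nonsummable. Let $(\tau_k)$ be positive and nondecreasing, with $\log(\tau_{k+1}/\tau_k)=o(\gamma_k)$. From every $u_0$ there is a splitting trajectory with scalar weights and scales $(\gamma_k,\tau_k,1)$ that satisfies (7) for some $\theta>0$ and all large $N$, and for which*
$$\limsup_k\sqrt{\tau_k}\,\|u_k\|\le5/4.$$

**Theorem 4.3** [Nonlinear ADMM] *Apply Steps 1 and 2 to Problem 1.3, with $u_0\ne0$ and $\dot y_0=0$. Let $\beta_k,\sigma_k>0$ be arbitrary, and let $(\gamma_k)$ be positive, bounded and nonsummable. With $1/\sigma_{-1}=0$, put*
$$\tau_k=\max_{j\le k}\frac1{\gamma_j}\Big(\frac1{\beta_j}+\frac1{\sigma_{j-1}}\Big).$$
*There is $\delta>0$, depending only on $\mu$ and $\sup_k\gamma_k$, such that for all large $N$,*
$$\sum_{k<N}\gamma_k\tau_k\|u_k\|^2\ge\delta^2\,\Gamma_N.\tag{9}$$
*In particular, if $1/\beta_k$, $1/\sigma_k$ and $1/\gamma_k$ are all $\mathcal O(k^p)$ with $p\ge0$, then $\limsup_kk^p\|u_k\|>0$.*

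Hence no adaptive rule that keeps these parameters bounded away from zero converges strongly to the solution. No rule that lets them decay only polynomially converges linearly, although $\varphi$ is a strongly convex quadratic.

**Theorem 4.4** [The case $c=\mathrm{Id}$] *Consider Problem 1.4, started at $(u_0,Z_0)$ with $u_0\ne0$ and $Z_0\in\{0,q(u_0)\}$.*

*(i) Let $(\gamma_k)$ be positive, bounded and nonsummable. Let $z_k=(u_k,Z_k)$ follow the Davis–Yin iteration [7]*
$$x_k=\operatorname{prox}_{\gamma_kg}z_k,\qquad z_{k+1}=z_k-x_k+\operatorname{prox}_f\big(2x_k-z_k-\gamma_k\nabla h(x_k)\big).$$
*Then $\sum_{k<N}\|u_k\|\ge\delta\sum_{k<N}\gamma_k$ for all large $N$, where $\delta>0$ depends only on $\mu$ and $\sup_k\gamma_k$.*

*(ii) Let $M\ge1$. Consider any method that first stores $(u_0,Z_0)$. At step $k\ge1$ it forms a linear combination $x$ of stored vectors, with coefficients of absolute sum at most $M$, and stores one of*
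$$x,\qquad\operatorname{prox}_{\gamma g}x,\qquad\operatorname{prox}_{\gamma g^*}x,\qquad\nabla h(x),\qquad\operatorname{prox}_{f+\eta h}x,$$
*where $\gamma>0$ and $\eta\in[0,1/2]$ may vary. Let $u_k$ be the $\mathcal H$-component of $x$ in the fourth case, that of the stored vector in the fifth, and $0$ otherwise. Let $\xi_k$ be the corresponding numbers when the same steps are run on $\mathbb R$ from $1$, with $f=g=0$ and $h(\xi)=-\xi^2/2$. If $\sum_{k<N}|\xi_k|\ge e^{\lambda N}$ for some $\lambda>0$ and all large $N$, then*
$$\liminf_N\frac1N\sum_{k<N}\|u_k\|>0.$$

Part (ii) applies to the Condat–Vũ method [6, 15] and to Steps 1 and 2, with zero initial multiplier and parameters varying in a compact subset of $]0,+\infty[$. Each iteration multiplies the scalar iterate by $1+\gamma_k$, where $\gamma_k$ is the primal step. It also applies to exact ADMM on the blocks $f+h$ and $g$, with bounded penalties $\rho_k\ge2$. The factor is then $(1-1/\rho_k)^{-1}$.

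**Remark 4.5** [Finite dimension] Let $\mathcal H=\mathbb R^d$ with $d\ge3$, $T=\operatorname{diag}(1+i/d)_{i=1}^d$ and $u_0=d^{-1/2}(1,\dots,1)$. Theorem 4.1 then holds with $\mu=3/4$ and with $\Gamma_*$ independent of $d$, provided that also $\Gamma_N\le d/\theta$.

**Remark 4.6** [Scope] The escape condition cannot be dropped, since the ascent step $u_0+\nabla h(u_0)$ lands on the solution. The initial multiplier cannot be arbitrary: with $y_0=W^{-1}u_0\otimes W^{-1}u_0/\|u_0\|^2$, a unit gradient step also lands there. Our bounds concern averages of the errors. They do not exclude a sparse subsequence of good iterates.

## 5 Proofs

### 5.1 The two preliminary lemmas

*Proof of Lemma 1.5.* Consider Problem 1.4, and let $((u,Z),v)$ satisfy (2). Then $v=(0,V)$ is a subgradient of $g$ at a point within distance $\epsilon$ of $(u,Z)$, so $\langle V,Z\rangle\ge\|Z\|-2\epsilon$. The curve $s\mapsto(su,s^2Z)$ lies in $C$, so every normal to $C$ at $(u,Z)$ is orthogonal to $(u,2Z)$. Pairing the second condition in (2) with this vector gives
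$$2\|Z\|-\|u\|^2\le4\epsilon+\epsilon(\|u\|+2\|Z\|).$$
In Problem 1.3, pairing with $u$ gives the same inequality with $Z=q(u)$.

In both cases $\|Z\|\ge\|u\|^2$. For $\epsilon\le1/4$ we get $\frac12\|u\|^2\le4\epsilon+\epsilon\|u\|$, and hence $\|u\|^2\le16\epsilon+4\epsilon^2\le17\epsilon$. For $\epsilon=0$ we get $u=0$ and $Z=0$. The origin is stationary, with $v=0$. ∎

*Proof of Lemma 3.2.* By (6) and induction, $\xi_k\ge\prod_{j<k}(1+\gamma'_j)$. Hence, for large $N$,
$$\sum_{k<N}\gamma_k\xi_k\ge\prod_{k<N}(1+\gamma'_k)-1\ge e^{\kappa\Gamma_N/(1+\bar\gamma)}-1\ge e^{\theta\Gamma_N}.\qquad∎$$

### 5.2 The accuracy barrier

Each iterate will be represented by a polynomial in $T$. Its values on $[1,2]$ are controlled by the error, while its value at $0$ is the shadow. Small errors also keep the polynomial small on a large circle. The next lemma, an elementary form of the classical two-constants estimate, then bounds the shadow.

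**Lemma 5.1** *Let $0<m\le1$, $R\ge4$, and let $t_1<\dots<t_n$ lie in $[1,2]$ with gaps at least $m/n$. Every polynomial $Q$ satisfies*
$$|Q(0)|\le\Big(\frac{11}m\Big)^n\max_i|Q(t_i)|+\Big(\frac4R\Big)^n\max_{|t|=R}|Q(t)|.$$

*Proof.* Let $L$ be the Lagrange interpolant of $Q$ at the $t_i$. The absolute values of the Lagrange basis polynomials at $0$ sum to at most
$$\sum_{i=1}^n\frac{(2n/m)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(4n/m)^{n-1}}{(n-1)!}\le\Big(\frac{4e}m\Big)^n\le\Big(\frac{11}m\Big)^n.$$
Hermite's remainder formula gives
$$Q(0)-L(0)=\frac1{2\pi\mathrm i}\oint_{|t|=R}\frac{Q(t)}t\prod_{i=1}^n\frac{-t_i}{t-t_i}\,dt.$$
Each factor in the product has modulus at most $2/(R-2)\le4/R$. ∎

*Proof of Theorem 4.1.* Put
$$s_k=\gamma_k\sqrt{\tau_k}\|u_k\|,\qquad S=\sum_{k<N}s_k,\qquad m=\mu/3,\qquad R=4(11/m)^{6/\theta}.$$
Then $\delta=\theta/(48\sqrt R)$. All indices $k$ below are less than $N$.

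**Step 1: Polynomials.** For $l\le j\le k$ let $m_{kjl}=2a'_{kj}\langle Wu_l,B_{jl}Wu_j\rangle$. By (3) and (5),
$$|m_{kjl}|\le4s_js_l\,\omega_k/\omega_l.\tag{10}$$
By (3) and (4), $a'_{kj}\nabla q(u_j)^*y_j=\sum_{l\le j}m_{kjl}Tu_l$. Set $\lambda_k=m_{kkk}/(1-a_{kk})$, so that $|\lambda_k|\le8s_k^2$. Equation (4) becomes
$$(1-a_{kk})(I+\lambda_kT)u_k=e_ku_0+\sum_{l<k}\Big(a_{kl}I-\sum_{j=l}^km_{kjl}T\Big)u_l.\tag{11}$$
The coefficients depend on the run, but for a given run they are fixed real numbers.

Let $D_{-1}=1$ and $D_k(t)=\prod_{j\le k}(1+\lambda_jt)$. Define polynomials $Q_k$ by
$$(1-a_{kk})Q_k=e_kD_{k-1}+\sum_{l<k}\Big(a_{kl}-t\sum_{j=l}^km_{kjl}\Big)\frac{D_{k-1}}{D_l}\,Q_l.\tag{12}$$
Applying $D_{k-1}(T)$ to (11) shows by induction that $D_k(T)u_k=Q_k(T)u_0$. At $t=0$, (12) reduces to (6). On $[1,2]$ we have $|D_k|\le\prod_{j\le k}(1+16s_j^2)\le e^{4S}$, because $1+x^2\le e^x$ for $x\ge0$. Therefore
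$$Q_k(0)=\xi_k,\qquad\|Q_k(T)u_0\|\le e^{4S}\|u_k\|.\tag{13}$$

**Step 2: Growth on the circle.** Let $x_k=\sqrt{8R}\,s_k$, so that $|1+\lambda_kt|\le1+x_k^2$ for $|t|=R$. Define
$$p_k=\frac{\max_{|t|=R}|Q_k(t)|}{\omega_k\prod_{j\le k}(1+x_j^2)}.$$
From (5), (10), (12) and $1-a_{kk}\ge1/2$,
$$p_k\le2+\sum_{l<k}\Big(2\gamma_l+x_l\sum_{j=l}^kx_j\Big)p_l.$$
Introduce
$$V_k=\sum_{l\le k}x_lp_l,\qquad U_k=2+\sum_{j\le k}(2\gamma_jp_j+x_jV_j),\qquad E_k=\max\{U_k,V_k\},$$
with $V_{-1}=0$ and $U_{-1}=E_{-1}=2$. The preceding inequality reads $p_k\le U_{k-1}+x_kV_{k-1}$. We obtain in turn
$$p_k\le(1+x_k)E_{k-1},\qquad V_k\le(1+x_k)^2E_{k-1},\qquad U_k\le(1+2\gamma_k)(1+x_k)^3E_{k-1}.$$
Hence $p_k\le2\exp(2\Gamma_k+3\sum_{j\le k}x_j)$. Since $\omega_k\le e^{\Gamma_N}$ and $4\sqrt8<12$,
$$\max_{|t|=R}|Q_k(t)|\le2\exp\big(3\Gamma_N+12\sqrt R\,S\big).\tag{14}$$
The radius enters this bound only through the errors $S$.

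**Step 3: Nodes.** Choose $\eta>0$ such that $\{|u_0|\ge\eta\}$ has measure at least $2m$. By (13) and Chebyshev's inequality, the closed set
$$F_k=\Big\{t\in[1,2]:|Q_k(t)|\le\frac{e^{4S}\|u_k\|}{\eta\sqrt m}\Big\}$$
has measure at least $m$. For every $n$ it contains $n$ points with gaps at least $m/n$. Indeed, choose the points greedily from the left. If the procedure stopped earlier, fewer than $n$ intervals of length $m/n$ would cover $F_k$.

**Step 4: Conclusion.** Suppose that $S<\delta\Gamma_N$. Then both $4S$ and $12\sqrt R\,S$ are at most $\theta\Gamma_N/4$. Take $n=\lceil\theta\Gamma_N/(2\log(11/m))\rceil$, so that
$$(11/m)^n\le(11/m)e^{\theta\Gamma_N/2},\qquad(4/R)^n\le e^{-3\Gamma_N}.$$
Lemma 5.1, Step 3 and (14) give
$$|\xi_k|\le\frac{11}{\eta m^{3/2}}\,e^{3\theta\Gamma_N/4}\|u_k\|+2e^{\theta\Gamma_N/4}.$$
Multiply by $\gamma_k$ and sum. Since $\sum_{k<N}\gamma_k\|u_k\|\le\delta\Gamma_N/\sqrt{\inf_k\tau_k}$, condition (7) yields
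$$e^{\theta\Gamma_N}\le C_0\,\Gamma_Ne^{3\theta\Gamma_N/4},$$
where $C_0$ depends only on $u_0$, $\theta$ and $\inf_k\tau_k$. This is false once $\Gamma_N$ exceeds a suitable $\Gamma_*$. ∎

*Proof of Remark 4.5.* Only Step 3 changes. At least $d/2$ eigenvalues $t$ of $T$ satisfy $|Q_k(t)|\le\sqrt2\,\|Q_k(T)u_0\|$. With $m=1/4$ and $\theta\Gamma_N\le d$, the integer in Step 4 satisfies $n\le d/7+1\le d/2$. Taking every $\lfloor d/(2n)\rfloor$th of these eigenvalues gives $n$ nodes with gaps at least $1/(4n)$. ∎

### 5.3 Sharpness

*Proof of Theorem 4.2.* We slow down the classical smoothing method so that it has the prescribed scales. Let $\bar\gamma=\sup_k\gamma_k$. Split the indices into consecutive blocks $I_0,I_1,\dots$ with $G_n=\sum_{k\in I_n}\gamma_k\in[1,1+\bar\gamma]$. Put $\rho_i=\tau_{\min I_{2i}}$. The hypothesis gives $\rho_{i+1}/\rho_i\to1$. Define $v_0=u_0$ and
$$Y_i=P(\rho_iq(v_i))=\pi_i\rho_iq(v_i),\qquad v_{i+1}=v_i-\tfrac14\big(\nabla h(v_i)+\nabla q(v_i)^*Y_i\big),$$
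where $\pi_i\in\,]0,1]$. Set $(u_k,y_k)=(v_i,0)$ on $I_{2i}$ and $(u_k,y_k)=(v_i,Y_i)$ on $I_{2i+1}$.

Then (4) and (5) hold with $e_k=\omega_k=1$ and the following nonzero weights:

- $B_{kj}=(\pi_i\rho_i\gamma_j/G_{2i})I$ for $j\in I_{2i}$ and $k\in I_{2i+1}$;
- $a_{kj}=a'_{kj}=\gamma_j/(4G_{2i+1})$ for $j\in I_{2i+1}$ and $k>\max I_{2i+1}$.

The shadow equals $(5/4)^i$ on $I_{2i}\cup I_{2i+1}$, which gives (7) for some $\theta>0$ and all large $N$.

By (3), $v_{i+1}=(\frac54I-\frac12\ell_iT)v_i$ with $\ell_i=\min\{1,\rho_i\|Wv_i\|^2\}$. This operator has norm at most $5/4$. Its norm is at most $3/4$ if $\rho_i\|v_i\|^2\ge1$. Thus $r_i=\sqrt{\rho_i}\|v_i\|$ satisfies
$$r_{i+1}\le(1+o(1))\max\{\tfrac34r_i,\tfrac54\},$$
and $\limsup_ir_i\le5/4$. Finally, $\tau_k\le\rho_{i+1}$ on $I_{2i}\cup I_{2i+1}$. ∎

### 5.4 The nonlinear ADMM

*Proof of Theorem 4.3.* Write $q_k=q(u_k)$ and $\rho_k=1/\beta_k+1/\sigma_{k-1}$, so that $\rho_k\le\gamma_k\tau_k$. By Moreau's identity,
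$$y_k=\pi'_k(\dot y_k+q_k/\beta_k),\qquad\dot y_{k+1}=\chi_k\dot y_k+\pi_kq_{k+1}/\sigma_k,$$
where
$$\frac1{\pi'_k}=\max\Big\{1,\Big\|\dot y_k+\frac{q_k}{\beta_k}\Big\|\Big\},\quad\frac1{\pi_k}=\max\Big\{1,\Big\|\dot y_k+\frac{q_{k+1}}{\beta_k}\Big\|\Big\},\quad\chi_k=1-\frac{\beta_k}{\sigma_k}(1-\pi_k).$$
Let $\nu_k=\max\{1,\|\dot y_k\|\}$. We claim that
$$\pi'_k\nu_k\le1+\rho_k\|q_k\|,\qquad|\chi_k|\nu_k\le(1+\rho_{k+1}\|q_{k+1}\|)\,\nu_{k+1}.\tag{15}$$
The first bound follows from the triangle inequality. For the second, if $\|\dot y_k\|\ge1$, then $|\chi_k|\nu_k=\|\chi_k\dot y_k\|\le\|\dot y_{k+1}\|+\|q_{k+1}\|/\sigma_k$. If $\|\dot y_k\|<1$, then $1-\pi_k\le\|q_{k+1}\|/\beta_k$, so $|\chi_k|\le1+\|q_{k+1}\|/\sigma_k$. This proves (15).

Set $\omega_k=\prod_{i\le k}(1+\rho_i\|q_i\|)^2$. For $1\le j<k$, the coefficient of $q_j$ in $y_k$ is $\pi'_k\chi_{k-1}\cdots\chi_j\pi_{j-1}/\sigma_{j-1}$. By (15), its absolute value is at most $\rho_j\omega_k/\omega_j$. The coefficient of $q_k$ is at most $\rho_k$, and $q_0$ occurs only in $y_0$.

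The run is therefore a splitting trajectory with scales $(\gamma_k,\tau_k,\omega_k)$. Its primal weights are $e_k=1$, $a_{kj}=a'_{kj}=\gamma_j$ for $j<k$, and $a_{kk}=a'_{kk}=0$. Lemma 3.2 gives (7) for all large $N$.

Let $A_N$ be the left side of (9). If $A_N\ge\Gamma_N/4$, then (9) holds because $\delta\le1/2$. Otherwise (3) gives $\omega_{N-1}\le e^{4A_N}\le e^{\Gamma_N}$. Theorem 4.1 and the Cauchy–Schwarz inequality then give $\delta\Gamma_N\le\sqrt{A_N\Gamma_N}$, which is (9).

The last assertion follows from $\limsup_k\tau_k\|u_k\|^2\ge\delta^2$ and $\tau_k=\mathcal O(k^{2p})$. ∎

### 5.5 The case $c=\mathrm{Id}$

In Problem 1.4, the curvature of $C$ plays the role of the nonlinear map.

**Lemma 5.2** *Let $\eta\in[0,1/2]$ and $(u,Z)=\operatorname{prox}_{f+\eta h}(a,A)$. There are $\Lambda\in\mathcal S$ and an orthogonal projector $\Pi$ on $\mathcal H$ such that*
$$u=a+\eta u-\nabla q(u)^*\Lambda,\qquad\Lambda=(q(u)-A)\Pi,\qquad Z=A(I-\Pi)+q(u)\Pi.$$

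*Proof.* Put $\Lambda=Z-A$, $D=Z-q(u)\succeq0$ and $w=a-(1-\eta)u$. The vector $(w,-\Lambda)$ is normal to $C$ at $(u,Z)$. Thus $(u,D)$ maximizes
$$\langle w,u'\rangle-\langle\Lambda,q(u')+D'\rangle\quad\text{over }u'\in\mathcal H,\ D'\succeq0.$$
It follows that $w=\nabla q(u)^*\Lambda$, $\Lambda\succeq0$ and $\langle\Lambda,D\rangle=0$.

Let $\Pi$ project onto the closure of the range of $\Lambda$. Diagonalizing $\Lambda$ shows that $D\Pi=0$. Since $q(u)-A=\Lambda-D$, we get $(q(u)-A)\Pi=\Lambda$. The formula for $Z=A+\Lambda$ follows. ∎

*Proof of Theorem 4.4.* (i) We have $x_k=(u_k,\pi_kZ_k)$ with $\pi_k\in[0,1]$. The argument of $\operatorname{prox}_f$ is $((1+\gamma_k)u_k,(2\pi_k-1)Z_k)$. Lemma 5.2 with $\eta=0$ gives
$$\begin{aligned}u_{k+1}&=(1+\gamma_k)u_k-\nabla q(u_{k+1})^*\Lambda_{k+1},\\ \Lambda_{k+1}&=\big(q(u_{k+1})-(2\pi_k-1)Z_k\big)\Pi_k,\\ Z_{k+1}&=Z_k\big(\pi_k(I-\Pi_k)+(1-\pi_k)\Pi_k\big)+q(u_{k+1})\Pi_k.\end{aligned}$$
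By induction, $Z_k$ and $\Lambda_k$ each have the form $\sum_{j\le k}q(u_j)B_j$ with $\|B_j\|\le1$.

Put $y_0=0$ and $y_k=\Lambda_k/\gamma_k$. Then (4) holds with $e_k=1$, $a_{kj}=\gamma_j$ for $j<k$, $a_{kk}=0$, $a'_{k0}=0$, $a'_{kj}=\gamma_j$ for $1\le j\le k$, and $\|B_{kj}\|\le1/\gamma_k$. So the trajectory has scales $(\gamma_k,\gamma_k^{-2},1)$. Lemma 3.2 and Theorem 4.1 give the claim.

(ii) Let $y_k$ be the operator $\Lambda$ of Lemma 5.2 if step $k$ is of the fifth kind, and let $y_k=0$ otherwise. We show by induction that the vector stored at step $k$ has the form
$$\Big(eu_0+\sum_{j\le k}\big(a_ju_j-a'_j\nabla q(u_j)^*y_j\big),\ \sum_{j\le k}q(u_j)B_j\Big),$$
with $|e|\le M^k$ and $|a_j|,|a'_j|,\|B_j\|\le M^{k-j}$, and that its counterpart in the scalar run is $e+\sum_ja_j\xi_j$.

This is clear for $k=0$. At step $k$, the combination $x$ satisfies these bounds and involves only indices $j<k$. The remaining operations preserve the form:

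- The proximal maps of $g$ and $g^*$ multiply the $\mathcal S$-component by a scalar in $[0,1]$. They multiply the $\mathcal H$-component by $1$ and $0$ respectively, as in the scalar run.
- The vector $\nabla h(x)=(-u_k,0)$ has the single coefficient $a_k=-1$.
- In the fifth case, Lemma 5.2 multiplies the old $B_j$ by $I-\Pi$ and adds $a_k=\eta$, $a'_k=1$ and $B_k=\Pi$. It also expresses $y_k$ with weights obeying the same bounds.

Thus $(u_k,y_k)$ is a splitting trajectory with shadow $(\xi_k)$ and scales $(\bar\gamma,1,M^k)$, where $\bar\gamma=\max\{1,\log M\}$. We have $\omega_{N-1}\le e^{\Gamma_N}$, and (7) holds for large $N$ with $\theta=\min\{1,\lambda/\bar\gamma\}$. Theorem 4.1 completes the proof. ∎
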